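# Estimating Differentiable Hilbert-Valued Parameters from Their Real-Valued Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder a Hilbert-valued parameter can be to estimate than its real-valued projections. Consider a pathwise differentiable parameter and a model whose densities are bounded above and below. Suppose each unit projection can be estimated to accuracy $\rho(m)$ from $m$ observations, by any method, on an enlarged model. For Hölder and symmetric convex models, the enlargement only changes constants. We show that a target of effective dimension $K$ can then be estimated in norm to accuracy of order $(K/n)^{1/2}+\rho(cn/K^{1/2})$. This bound is sharp for every polynomial decay of $\rho$ and every polynomial growth of the metric entropy of the target. The known minimax exponent for the conditional average treatment effect is a special case. We use the bound to correct the regularized one-step estimator so that it admits its ideal linear expansion, however slowly the initial estimator converges. This can succeed even when the projections are not estimable at a root-$n$ rate. Finally, when the model is unrestricted, we show that dimension plays no role: uniformly root-$n$ estimable projections imply an $n^{-1/4}$ rate in norm, and this exponent is also sharp.

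## 1 Introduction

A great deal is known about estimating real-valued pathwise differentiable parameters. One-step and double machine learning estimators are efficient when nuisance functions can be estimated quickly enough (Bickel et al., 1993; Chernozhukov et al., 2018). When they cannot, higher-order corrections often attain the minimax rate, which may be slower than $n^{-1/2}$ (Birgé and Massart, 1995; Robins et al., 2008, 2009).

Less is known about function-valued parameters. Luedtke and Chung (2024) showed that the counterfactual density, the dose-response function and the conditional average treatment effect (CATE) are pathwise differentiable as elements of a Hilbert space. They also built a regularized one-step estimator for any such parameter. Like other general methods (Foster and Syrgkanis, 2023), theirs is of first order and needs a remainder involving nuisance errors to be small. They proposed a higher-order theory as a direction for future work. Improvements on first-order rates have been obtained one parameter at a time, for example by Bonvini and Kennedy (2022) for the dose-response function and by Kennedy et al. (2024) and Liu and Neykov (2026) for the CATE.

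In this work, we show that a higher-order theory for Hilbert-valued parameters follows from the real-valued one. Suppose each unit projection $\langle\nu,h\rangle$ of a parameter $\nu$ can be estimated at rate $n^{-r}$, with $r\le 1/2$. The estimators are arbitrary, and those for different directions $h$ need not be related. There are two standard ways to combine them for a $K$-dimensional target. Estimating each coordinate gives error $K^{1/2}n^{-r}$. Taking medians over $K$ blocks in every direction, as Lugosi and Mendelson (2019) do for means, gives error $K^{r}n^{-r}$. Neither reaches the oracle rate $(K/n)^{1/2}$ when $r<1/2$. We show that pathwise differentiability reduces the error to
$$(K/n)^{1/2}+K^{r/2}n^{-r},$$
and that no further reduction is possible in general.

The proof compares two draws from a posterior along a random direction that carries little information about the data. It uses several existing tools. One is that conditioning on some of a set of exchangeable variables makes the rest nearly independent (Montanari, 2008; Raghavendra and Tan, 2012; Berta et al., 2023). Gaussian counterparts rest on the Föllmer drift (see Eldan, 2018). Smoothing a direction with Gaussian noise comes from Catoni and Giulini (2017). We pass between iid and Gaussian data through classical orthogonal expansions (Hoeffding, 1948; Last and Penrose, 2011), which Kunisky (2024) uses for related comparisons in testing. Our contribution is the reduction that these tools yield, and its consequences.

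Specifically:

1. We bound the minimax error of a differentiable Hilbert-valued parameter by an oracle term plus the error of its hardest projection at sample size $n/K^{1/2}$.
2. We remove the rate condition on the initial estimator from the regularized one-step estimator by estimating its remainder.
3. We give a sharp, dimension-free comparison for arbitrary parameters of the unrestricted model.
4. We verify our conditions in three causal examples and prove a lower bound showing that the first result is sharp.

Proofs are given in the appendices.

## 2 Hilbert-valued parameters and their projections

### 2.1 Notation

We observe an iid sample $Z_1,\dots,Z_n$ from $P_0\in\mathcal P$ on a Polish space, with empirical distribution $P_n$. Lowercase letters denote densities relative to a probability measure $\lambda$, and we identify distributions with their densities. We write $\|\cdot\|_2$ for an $L^2$ norm, $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Estimators may be randomized.

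Let $\mathcal H$ be a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(h_k)$. A parameter $\nu$ is pathwise differentiable at $P$ if there is a bounded linear map $\dot\nu_P$ on the tangent space such that $\nu(P_\epsilon)=\nu(P)+\epsilon\dot\nu_P(s)+o(\epsilon)$ along every quadratic mean differentiable submodel with score $s$. The adjoint $\dot\nu_P^*$ is the efficient influence operator. Following Luedtke and Chung (2024), for a square-summable $\beta\in[0,1]^{\mathbb N}$ we let
$$\Gamma_\beta h=\sum_k\beta_k\langle h,h_k\rangle h_k,\qquad \phi_P^\beta(z)=\sum_k\beta_k\,\dot\nu_P^*(h_k)(z)\,h_k .$$
The regularized one-step estimator based on an initial estimate $\widehat P_n$ is $\nu(\widehat P_n)+P_n\phi^\beta_{\widehat P_n}$.

### 2.2 Conditions

We take $\nu$ to be defined on a model $\mathcal P^+\supseteq\mathcal P$.

**C1 (Enlarged model).** The model $\mathcal P^+$ is convex and closed in $L^2(\lambda)$, and its densities take values in $[1/B,B]$. At least one of the following holds:

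- (a) $p_1+p_2-p_3\in\mathcal P^+$ for all $p_1,p_2,p_3$ in the convex hull of $\mathcal P$;
- (b) the density proportional to $p_1p_2/p_3$ is in $\mathcal P^+$ for all such $p_1,p_2,p_3$.

Suppose that $\mathcal P\subseteq 1+\mathcal V$, where $\mathcal V$ is any closed, symmetric, convex set of mean-zero functions bounded by $1/4$. Then (a) holds with $\mathcal P^+=1+3\mathcal V$. This enlargement preserves linear restrictions, such as a known covariate distribution. Option (b) holds for Hölder models with arbitrary constants.

**C2 (Bounded derivative).** For all $P,Q\in\mathcal P^+$, $\|\nu(P)-\nu(Q)\|\le\sigma\|p-q\|_2$.

The segment $p_t=p+t(q-p)$ has score $(q-p)/p_t$, whose $L^2(P_t)$ norm is at most $B^{1/2}\|p-q\|_2$. Hence C2 holds for any pathwise differentiable parameter with $\sup_{P\in\mathcal P^+}\|\dot\nu_P\|_{\rm op}\le\sigma/B^{1/2}$.

**C3 (Estimable projections).** There is a positive, nonincreasing $\rho$ such that, for each $m\ge1$ and unit vector $h$, some estimator $T$ satisfies
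$$\sup_{Q\in\mathcal P^+}E_Q\big[\{T(Z_1,\dots,Z_m)-\langle\nu(Q),h\rangle\}^2\big]\le\rho(m)^2 .$$

We set $\rho(x)=\rho(\lfloor x\rfloor)$ for $x\ge1$ and $\rho(x)=\infty$ for $x<1$. The last condition is needed only for the one-step estimator.

**C4 (Continuous derivative).** The parameter is pathwise differentiable on $\mathcal P^+$ with $\sup_P\|\dot\nu_P\|_{\rm op}<\infty$. As $\delta\to0$,
$$\kappa(\delta):=\sup\big\{\|\dot\nu_P^*(h)-\dot\nu_Q^*(h)\|_2:\ \|h\|\le1,\ P,Q\in\mathcal P^+,\ \|p-q\|_2\le\delta\big\}\to0 .$$

## 3 Examples

Let $Z=(X,A,Y)$, with covariates $X\in[0,1]^d$, outcome $Y\in[0,1]$, and treatment $A$ in either $\{0,1\}$ or $[0,1]$. Let $\lambda$ be uniform. Set $W=X$ for a binary treatment and $W=(X,A)$ for a continuous one, and let $D$ be the dimension of $W$.

Let $\|\cdot\|_{C^s}$ denote the Hölder norm, that is, the maximum of the supremum norms of the derivatives of order less than $s$ and the Hölder seminorms of the highest of these. The model $\mathcal M(s,B)$ consists of the densities $p\ge1/B$ whose $C^s$ norm in $W$ is at most $B$ for almost every value of the other coordinates. In particular, the covariate density $f$ is unknown. Write $\mu(a,x)=E_P[Y\mid A=a,X=x]$, and let $g(a\mid x)$ be the propensity. In each example, $\mathcal H$ is an $L^2$ space under Lebesgue measure.

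**Example 1 (Counterfactual density function).** The treatment is binary and $\nu(P)(y)=\int p(y\mid 1,x)f(x)\,dx$.

**Example 2 (Dose-response function).** The treatment is continuous and $\nu(P)(a)=\int\mu(a,x)f(x)\,dx$.

**Example 3 (Conditional average treatment effect).** The treatment is binary and $\nu(P)(x)=\mu(1,x)-\mu(0,x)$.

**Lemma 1 (Conditions in the examples).** *Let $0<s<D/4$ and $\mathcal P\subseteq\mathcal M(s,B)$. In each example, C1–C4 hold with $\mathcal P^+=\mathcal M(s,B')$ for some $B'$, and with $\rho(m)=Cm^{-4s/(4s+D)}$.*

## 4 Performance guarantees for differentiable parameters

### 4.1 Rates of convergence

Our main result allows two notions of effective dimension $K$: the size of a regularization sequence, and the metric entropy of the set of possible targets.

**Theorem 1 (Reduction to real-valued projections).** *Suppose C1–C3 hold and fix $\alpha\in(0,1)$. There is a constant $C$, depending only on $(\alpha,B)$, such that the following hold for all $n$ and all $K\ge1$, where*
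$$\Delta_n(K):=C\left\{\sigma\sqrt{\frac Kn}+\rho\Big(\frac{n}{C\sqrt K}\Big)\right\}.$$

*(i) If $\|\beta\|_{\ell^2}^2\le K$, then some estimator $\widetilde\nu_n$ satisfies*
$$\sup_{P\in\mathcal P}P^n\{\|\widetilde\nu_n-\Gamma_\beta\nu(P)\|>\Delta_n(K)\}\le\alpha .$$

*(ii) If $\nu(\mathcal P)$ is covered by at most $e^K$ balls of radius $\epsilon$, then some estimator $\widetilde\nu_n$ satisfies*
$$\sup_{P\in\mathcal P}P^n\{\|\widetilde\nu_n-\nu(P)\|>C\epsilon+\Delta_n(K)\}\le\alpha .$$

The theorem makes no assumption about a von Mises remainder and does not require an efficient influence function to exist. In (ii), the entropy restriction is placed on $\nu(\mathcal P)$ only, and this set need not be convex. The ball in (ii) is a finite-sample confidence set for $\nu(P_0)$ in the norm of $\mathcal H$.

We give an informal account of the factor $\sqrt K$. Let $P$ and $P'$ be two draws from a posterior. A direction $h$ that separates $\nu(P)$ from $\nu(P')$ can be described with about $K$ nats. Conditioning on $h$ therefore moves the law of each observation by about $K/n$ in relative entropy. By differentiability, this moves the parameter by only $\sigma(K/n)^{1/2}$. Conditioning also makes the observations dependent, but among $m$ of them the dependence can be reduced to order $m^2K/n^2$. When $m\ll n/\sqrt K$, the estimator for direction $h$ thus remains accurate for both $P$ and $P'$. This forces $\nu(P)$ and $\nu(P')$ to be close.

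**Corollary 1 (Polynomial rates).** *Suppose C1–C3 hold with $\rho(m)\le Mm^{-r}$ for some $r\in(0,1/2]$. Suppose the $\epsilon$-entropy of $\nu(\mathcal P)$ is at most $M\epsilon^{-1/u}$ for some $u>0$. Then, at each confidence level, $\nu(P)$ can be estimated uniformly over $\mathcal P$ to within a constant multiple of*
$$\epsilon_n=n^{-u/(2u+1)}+n^{-2ur/(2u+r)}. \tag{1}$$
*The oracle rate $n^{-u/(2u+1)}$ is attained whenever $r\ge 2u/(4u+1)$.*

This follows from (ii) with $\epsilon=\epsilon_n$ and $K=\max(1,M\epsilon_n^{-1/u})$. The threshold $2u/(4u+1)$ is always below $1/2$.

Condition C2 cannot be dropped. Consider $\nu(P)=p'$ for periodic densities on $[0,1]$ that are bounded below and lie in a $C^{u+1}$ ball. Truncating $h$ at frequency $k$ and integrating by parts gives an estimator of $\langle p',h\rangle$ with error $O(k^{-u}+k/\sqrt m)$. Hence C3 holds with $r=u/(2u+2)$. The classical minimax rate for $p'$ is $n^{-u/(2u+3)}=n^{-ur/(u+r)}$. This is slower than (1), and corresponds to sample size $n/K$ in place of $n/\sqrt K$.

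### 4.2 A corrected one-step estimator

Theorem 5 of Luedtke and Chung (2024) assumes that the remainder of the regularized one-step estimator is small. We instead treat the remainder as a Hilbert-valued parameter and estimate it with Theorem 1. Its derivative is small near the initial estimate, so the oracle term in $\Delta_n(K)$ becomes negligible.

Let $\widehat P_n\in\mathcal P^+$ be computed from an independent sample. We assume only that, for some known $\delta_n\to0$, $\|\widehat p_n-p_0\|_2\le\delta_n$ with probability tending to one uniformly over $P_0\in\mathcal P$. Since no rate is needed, a vanishing fraction of the data suffices for this step.

**Theorem 2 (Linear expansion without a nuisance rate condition).** *Suppose C1–C4 hold and $\widehat P_n$ is as above. Let $b_n=\|\beta_n\|_{\ell^2}$ satisfy $b_n\to\infty$, $b_n\le n^{1/2}$ and*
$$\rho(cn/b_n)=o(b_n/n^{1/2})\quad\text{for every }c>0. \tag{2}$$
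*There are statistics $\widehat{\mathcal R}_n$ such that $\check\nu_n:=\nu(\widehat P_n)+P_n\phi^{\beta_n}_{\widehat P_n}-\widehat{\mathcal R}_n$ satisfies, uniformly over $P_0\in\mathcal P$,*
$$\check\nu_n-\nu(P_0)=P_n\phi_{P_0}^{\beta_n}+(\mathrm{Id}-\Gamma_{\beta_n})\{\nu(\widehat P_n)-\nu(P_0)\}+o_p(b_n/n^{1/2}).$$

The first two terms on the right are the usual variance and regularization bias terms. Thus, to order $b_n/n^{1/2}$, the estimator matches an infeasible one that uses the true regularized influence function and has no remainder. Condition (2) is automatic when $\rho(m)=O(m^{-1/2})$. When $b_n^2\asymp n^{1/(2u+1)}$ and $\rho(m)\asymp m^{-r}$, it holds exactly when $r>2u/(4u+1)$.

## 5 Performance guarantees when the model is unrestricted

Some dependence on $K$ is unavoidable in Theorem 1. Over all densities with values in $[1/B,B]$, the projections of $\nu(P)=p$ are means, yet $p$ cannot be estimated uniformly consistently in $L^2([0,1])$. This cannot happen when the projections are estimable over all distributions.

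**Theorem 3 (Dimension-free reduction).** *Let $\mathcal P=\mathcal P^+$ consist of all distributions on the sample space, and let $r\in(0,1/2]$.*

*(i) Suppose C3 holds with $\rho(m)=Mm^{-r}$ and $\nu(P_n)$ is measurable. Then, for all $n$,*
$$\sup_P\{E_P\|\nu(P_n)-\nu(P)\|^2\}^{1/2}\le128\,M\,n^{-r/2}.$$

*(ii) For each $n\ge2$, there is a parameter that satisfies the conditions of (i) with a universal $M$ and has minimax root mean squared error at least $(2n)^{-r/2}/4$.*

No differentiability or compactness is assumed. The rate is that of the second term in $\Delta_n(K)$ at $K=n$. The result does not extend to all Banach spaces. For the mass function on $\mathbb N$, viewed in $\ell^1$, each unit projection is a bounded mean and no uniformly consistent estimator exists.

## 6 Study of the guarantees in our examples

Let $\Theta\subset\mathcal H$ have $\epsilon$-entropy at most $M\epsilon^{-1/u}$. Let $\mathcal P=\{P\in\mathcal M(s,B):\nu(P)\in\Theta\}$, with $s<D/4$. In all three examples, Lemma 1 and Corollary 1 give the rate
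$$n^{-u/(2u+1)}+n^{-1/\left(1+\frac1{2u}+\frac D{4s}\right)}. \tag{3}$$
The first term dominates when $s\ge Du/(4u+2)$. When this inequality is strict, Theorem 2 applies with $b_n^2\asymp n^{1/(2u+1)}$ on any submodel that admits a uniformly consistent initial estimator.

**Example 3 (continued).** A $\gamma$-smooth CATE has $u=\gamma/d$, and the second term in (3) is $n^{-1/(1+d/(2\gamma)+d/(4s))}$. This is the rate found by Kennedy et al. (2024) for pointwise estimation, with the same elbow. Liu and Neykov (2026) treat global losses. Corollary 1 shows that this formula is the general conversion of the real-valued rate $n^{-4s/(4s+d)}$.

**Example 1 (continued).** We use this example to prove sharpness.

**Theorem 4 (Sharpness of the reduction).** *In Example 1, let $0<s<d/4$ and $B\ge4$. Suppose there are $c_0>0$ and a density $\theta_0$ with values in $[1/2,2]$ such that $\theta_0+v\in\Theta$ whenever $v$ is supported in $(0,1)$, $\int v=0$ and $\|v\|_{C^u}\le c_0$. Then there is $c>0$ such that, for all large $n$ and every estimator $\widetilde\nu_n$,*
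$$\sup_{P\in\mathcal P}P^n\{\|\widetilde\nu_n-\nu(P)\|\ge c\,\epsilon_n\}\ge1/2,$$
*where $\epsilon_n$ is given by (1) with $r=4s/(4s+d)$.*

Hölder balls satisfy this hypothesis and the entropy bound for every $u$. Also, $r$ ranges over $(0,1/2)$ as $s$ varies. Hence Corollary 1 is sharp for every such pair $(r,u)$, and $\sqrt K$ cannot be replaced by a smaller power of $K$ in Theorem 1. Shape constraints are covered too. Bounded monotone densities have $u=1$, so the rate $n^{-1/3}$ is attainable in this model exactly when $s\ge d/6$.

## 7 Discussion

Under C1 and C2, an upper bound for real-valued projections gives an upper bound for the whole function, over every class of targets with finite entropy. No higher-order influence function needs to be derived for the function itself.

The results have three limitations. First, the estimators in Theorems 1 and 2 come from a minimax argument, and we do not give an efficient algorithm for them. Second, $\rho$ is measured on $\mathcal P^+$. If the convex hull of $\mathcal P$ is much larger than $\mathcal P$, as under exact sparsity, this rate may be slower than the rate on $\mathcal P$. Third, sharpness holds in the worst case over parameters, and a particular parameter may be easier to estimate.

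# Appendices

## A Proofs for Section 4, and supporting lemmas

### A.1 Conditioning on a direction

Fix a finitely supported prior $\pi$ on $\mathcal P$ and an experiment indexed by $P$. Draw $P\sim\pi$, draw data $\mathbf Z$ under $P$, and draw $P'$ from the posterior given $\mathbf Z$. The law of $(P,P',\mathbf Z)$ is symmetric in $P$ and $P'$.

We say that a random $h\in\mathcal H$ *has information at most $L$* if it is independent of $\mathbf Z$ given $(P,P')$, and both $I(h;\mathbf Z\mid P)$ and $I(h;\mathbf Z\mid P')$ are at most $L$. We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law.

**Lemma S1.** *Suppose C1(b) holds, $\mathbf Z=(Z_1,\dots,Z_n)$, $1\le m\le n/2$, and $h$ has information at most $L$. There are a $\sigma$-field $\mathcal G\supseteq\sigma(P,h)$ and a $\mathcal G$-measurable $Q\in\mathcal P^+$ such that*
$$E\|q-p\|_2^2\le\frac{8BL}n,\qquad E\,\mathrm{KL}\big(\mathcal L(Z_{n-m+1},\dots,Z_n\mid\mathcal G)\,\|\,Q^m\big)\le\frac{8m^2L}{n^2}.$$

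*Proof.* Given $(P,h)$, the observations are exchangeable. For $t<n$, define
$$\mathcal G_t=\sigma(P,h,Z_1,\dots,Z_t),\qquad Q_t=\mathcal L(Z_n\mid\mathcal G_t),\qquad \ell_t=E\,\mathrm{KL}(Q_t\|P).$$

Given $(P,P',h)$, the density of $\mathbf Z$ is proportional to $p^{\otimes n}p'^{\otimes n}$ divided by the marginal density of $\mathbf Z$. If we also condition on $Z_1,\dots,Z_{n-1}$, then $Z_n$ has density proportional to $pp'/\bar p$, where $\bar p$ is the posterior predictive density. So $Q_t$ is a mixture of such densities, and $Q_t\in\mathcal P^+$ by C1(b).

The chain rule gives $\sum_{t<n}\ell_t=I(h;\mathbf Z\mid P)\le L$. Jensen's inequality shows that $\ell_t$ is nondecreasing. Hence $\ell_t\le2L/n$ for $t\le n/2$.

There are $\lfloor n/(2m)\rfloor\ge n/(4m)$ consecutive intervals of length $m$ in $[0,n/2]$. One of them, $[t,t+m]$, satisfies $\ell_{t+m}-\ell_t\le8mL/n^2$. Each of $Z_{t+1},\dots,Z_{t+m}$ has law $Q_t$ given $\mathcal G_t$, so
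$$E\,\mathrm{KL}\big(\mathcal L(Z_{t+1},\dots,Z_{t+m}\mid\mathcal G_t)\,\|\,Q_t^m\big)=\sum_{i=0}^{m-1}\ell_{t+i}-m\ell_t\le\frac{8m^2L}{n^2}.$$
By exchangeability, the same bound holds for the last $m$ observations. Finally,
$$\|q_t-p\|_2^2\le4B\|q_t^{1/2}-p^{1/2}\|_2^2\le4B\,\mathrm{KL}(Q_t\|P).$$
Take $\mathcal G=\mathcal G_t$ and $Q=Q_t$. ∎

Under C1(a) we use a Gaussian experiment. Let $e=(e_1,\dots,e_J)$ be an $L^2(\lambda)$-orthonormal basis of the span of $\{p-1:P\in\operatorname{supp}\pi\}$. Identify $\theta\in\mathbb R^J$ with $p_\theta=1+\theta^\top e$. Then $\theta=P_\theta e$ and $|\theta-\theta'|=\|p_\theta-p_{\theta'}\|_2$. Write $G_{\theta,\tau}$ for the normal law with mean $\theta$ and covariance $\mathrm{Id}/\tau$.

**Lemma S2.** *Suppose C1(a) holds, $\mathbf Z=(Y_1,\dots,Y_N)$ is an iid sample from $G_{\theta,\tau}$ with $N\ge2$, and $h$ has information at most $L$. There are a $\sigma$-field $\mathcal G\supseteq\sigma(\theta,h)$ and a $\mathcal G$-measurable $\vartheta$ with $p_\vartheta\in\mathcal P^+$ such that*
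$$E|\vartheta-\theta|^2\le\frac{4L}{N\tau},\qquad E\,\mathrm{KL}\big(\mathcal L(Y_N\mid\mathcal G)\,\|\,G_{\vartheta,\tau}\big)\le\frac{8L}{N^2}.$$

*Proof.* Let $\bar\theta$ be the posterior mean given $\mathbf Z$, and let $\xi=\theta+\theta'-\bar\theta$. Given $(\theta,\theta',h)$, the density of $\mathbf Z$ is proportional to the product of the two likelihoods divided by the marginal density. The gradient of its logarithm in $y_i$ is
$$-\tau(y_i-\theta)-\tau(y_i-\theta')+\tau(y_i-\bar\theta)=-\tau(y_i-\xi).$$

Let $\mathcal G_t=\sigma(\theta,h,Y_1,\dots,Y_t)$ and $\vartheta_t=E[\xi\mid\mathcal G_t]$. By C1(a), $p_{\vartheta_t}\in\mathcal P^+$. Let $\mu_t$ be the density of $Y_{t+1}$ given $\mathcal G_t$. Since $\xi$ is bounded, we may differentiate under the integral to get
$$\nabla\log\mu_t(Y_{t+1})=-\tau(Y_{t+1}-\vartheta_{t+1}).$$
This has conditional mean zero, so $\mu_t$ has mean $\vartheta_t$.

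Put $\ell_t=\frac\tau2E|\vartheta_t-\theta|^2$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
$$\mathrm{KL}(\mu\|G_{v,\tau})\le\frac1{2\tau}\int|\nabla\log\mu(y)+\tau(y-v)|^2\mu(dy).$$
Since $(\vartheta_t)$ is a martingale, it gives
$$E\,\mathrm{KL}(\mu_t\|G_{\vartheta_t,\tau})\le\frac\tau2E|\vartheta_{t+1}-\vartheta_t|^2=\ell_{t+1}-\ell_t .$$

Also, $\mathrm{KL}(\mu_t\|G_{\theta,\tau})=\mathrm{KL}(\mu_t\|G_{\vartheta_t,\tau})+\frac\tau2|\vartheta_t-\theta|^2$. The chain rule therefore gives $\sum_{t<N}\ell_t\le L$. Hence $\ell_t\le2L/N$ for $t\le N/2$, and some $t<\lfloor N/2\rfloor$ satisfies $\ell_{t+1}-\ell_t\le8L/N^2$. Take $\mathcal G=\mathcal G_t$ and $\vartheta=\vartheta_t$, and use exchangeability to replace $Y_{t+1}$ by $Y_N$. ∎

### A.2 Passing between the two experiments

**Lemma S3.** *(i) For any square-integrable $T(Z_1,\dots,Z_m)$, there is a statistic whose mean under $G_{\theta,Bm}$ equals that of $T$ under $P_\theta^m$, and whose variance is no larger, whenever $p_\theta\in\mathcal P^+$.*

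*(ii) Let $\Phi$ be a vector-valued function on $\operatorname{supp}\pi$ and let $\tau\le n/(2B)$. The Bayes mean squared error for $\Phi$ from $n$ iid observations is at most twice that from one draw of $G_{\theta,\tau}$.*

*Proof.* Each polynomial $F(\theta)$ is the mean of a unique polynomial statistic under $G_{\theta,\tau}$. By the Hermite expansion, that statistic has variance
$$\sum_{k\ge1}\frac{|\nabla^kF(\theta)|^2}{k!\,\tau^k}, \tag{S1}$$
where $|\cdot|$ is the Euclidean norm of a tensor.

(i) By averaging, we may take $T$ to be symmetric and nonrandomized. Let $F(\theta)=\int Tp_\theta^{\otimes m}d\lambda^m$, and let $T_k$ be the $k$th Hoeffding projection of $T$ under $P_\theta$. Because each $e_j$ integrates to zero,
$$\nabla^kF(\theta)=\frac{m!}{(m-k)!}\int T_k\,e^{\otimes k}d\lambda^k .$$
By Bessel's inequality and $p_\theta\ge1/B$, the integral has squared norm at most $B^kP_\theta^kT_k^2$. So (S1) with $\tau=Bm$ is at most $\sum_{k\ge1}\binom mkP_\theta^kT_k^2$, which is the variance of $T$.

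(ii) Work one coordinate of $\Phi$ at a time. Polynomials are dense in $L^2$ of a finite Gaussian mixture. It therefore suffices to consider a polynomial statistic, say with mean $F$. Draw a Poisson number $N_0$ of observations, with mean $n_0=n/2$. Let
$$S=\Big[\prod_{i=1}^{N_0}\big(1+n_0^{-1}e(Z_i)^\top\nabla\big)F\Big](0).$$
These operators commute and act on a finite-dimensional space of polynomials. The Poisson generating function gives $ES=[\exp(\theta^\top\nabla)F](0)=F(\theta)$.

Let $\Sigma=P_\theta ee^\top$, so that $\Sigma\preceq B\,\mathrm{Id}$. The same calculation in two variables gives
$$ES^2=\exp\big(\theta^\top\nabla_x+\theta^\top\nabla_y+n_0^{-1}\nabla_x^\top\Sigma\nabla_y\big)F(x)F(y)\Big|_{x=y=0}=\sum_{k\ge0}\frac{\langle\nabla^kF(\theta),\Sigma^{\otimes k}\nabla^kF(\theta)\rangle}{k!\,n_0^k}.$$
Thus the variance of $S$ is at most (S1), and the Bayes error with $N_0$ observations is at most the Gaussian one. The claim follows because the Bayes error is nonincreasing in the sample size and $\Pr(N_0\le n)\ge1/2$. ∎

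### A.3 Proof of Theorem 1

Here $C_B$ denotes a constant that depends only on $B$ and may change between displays. Let $x$ be a large number, to be chosen in terms of $(\alpha,B)$, and put $m=\lfloor n/(x^3\sqrt K)\rfloor$. We will take $C\ge x^3$, so there is nothing to prove if $m=0$.

Let $\chi=\Gamma_\beta\nu$ in part (i) and $\chi=\nu$ in part (ii). Fix a finitely supported prior, and write $V=\chi(P)-\chi(P')$.

*Step 1: any direction with little information.* Under C1(b), use the iid experiment, and call the last $m$ observations the last block. Under C1(a), use the experiment of Lemma S2 with $\tau=Bm$ and $N=\lfloor n/(2B^2m)\rfloor$, and call $Y_N$ the last block. For large $x$ we have $N\ge2$ and $n/(4B)\le N\tau\le n/(2B)$.

By C3 and Lemma S3(i), in either experiment there are statistics $T_h$ of one block that estimate $\langle\nu(Q),h\rangle$ with root mean squared error at most $2\rho(m)\|h\|$. The factor 2 lets us make $T_h$ measurable in $h$: since $\nu$ is bounded, we may round $h/\|h\|$ to a countable dense subset of the sphere.

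Let $h$ have information at most $L$. Lemma S1 or S2 provides $\mathcal G$ and $Q\in\mathcal P^+$ with $E\|q-p\|_2^2\le C_BL/n$. By Pinsker's inequality, the law of the last block given $\mathcal G$ is within expected total variation $C_Bm\sqrt L/n$ of its law under $Q$. Both $h$ and $Q$ are $\mathcal G$-measurable.

Evaluate $T_h$ on the last block, and let $\omega=\rho(m)+\sigma\sqrt{L/n}$. Chebyshev's inequality and C2 give
$$\Pr\{|T_h-\langle\nu(P),h\rangle|>x\omega\|h\|\}\le C_B\big(x^{-2}+m\sqrt L/n\big).$$
By symmetry, the same bound holds with $P'$ in place of $P$. The $\sigma$-field used to prove it is different, but the random variable $T_h$ is the same. Therefore
$$\Pr\{|\langle\nu(P)-\nu(P'),h\rangle|>2x\omega\|h\|\}\le C_B\big(x^{-2}+m\sqrt L/n\big). \tag{S2}$$

*Step 2: choice of direction.* For part (i), let $(\zeta_k)$ be standard normal variables, independent of one another and of everything else. Put $b=x\sqrt K$ and
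$$h=\sum_k\beta_k\zeta_kh_k+b\,\Gamma_\beta\frac{V}{\|V\|},$$
with $0/0=0$. Given $(P,P')$, this shifts the sequence $(\zeta_k)$ by a vector of length at most $b$. The conditional law of $h$ thus has relative entropy at most $b^2/2$ from a fixed law. So $h$ has information at most $L=b^2$.

Given $(P,P')$, the variable $\langle\nu(P)-\nu(P'),h\rangle$ is normal with mean $b\|V\|$ and variance $\|V\|^2$. Outside an event of probability $5/x^2$, it is at least $b\|V\|/2$ and $\|h\|\le2b$. By (S2),
$$\Pr(\|V\|>R)\le C_B/x^2, \tag{S3}$$
where $R=8x\{\rho(m)+x\sigma\sqrt{K/n}\}$.

For part (ii), assign to each $P$ a center $c(P)$ of the cover within $\epsilon$ of $\nu(P)$. Let $h$ be the unit vector along $c(P)-c(P')$, or zero if the centers agree. Given either $P$ or $P'$, it takes at most $e^K$ values, so it has information at most $L=K$. Also, $\|V\|\le4\epsilon+|\langle V,h\rangle|$. Hence (S3) holds after adding $4\epsilon$ to $R$.

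*Step 3: return to iid data.* Under C1(a), we have proved (S3) for Gaussian data. The Gaussian kernel is positive semidefinite on $\mathcal H$. So there are unit vectors $\Phi(P)$, for $P\in\operatorname{supp}\pi$, with
$$\langle\Phi(P),\Phi(P')\rangle=\exp\{-\|V\|^2/(xR)^2\}.$$
In any experiment, the Bayes mean squared error for $\Phi$ equals $E[1-\langle\Phi(P),\Phi(P')\rangle]$. By (S3), this is at most $C_B/x^2$ for the Gaussian data. Their average is sufficient and has law $G_{\theta,N\tau}$. Lemma S3(ii) and Markov's inequality now give, for $n$ iid observations,
$$\Pr(\|V\|>xR)\le C_B/x^2 .$$
Under C1(b), this follows directly from (S3). Choose $x$ large enough that the right-hand side is at most $\alpha$.

*Step 4: minimax argument.* The set $\chi(\mathcal P)$ has a finite $R$-net. In (i), this holds because $\Gamma_\beta$ is compact and $\nu$ is bounded. In (ii), it holds because $R\ge\epsilon$.

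Consider randomized rules with values in this net, under the loss $1\{\text{error}>(x+1)R\}$. For each finitely supported prior, the rule that reports the net point nearest to $\chi(P')$ has Bayes risk at most $\alpha$. The rules form a convex, weak-* compact subset of a finite power of $L^\infty(\lambda^n)$. The risk at each $P$ is affine and weak-* continuous. By the minimax theorem (Sion, 1958), a single rule has risk at most $\alpha$ at every $P\in\mathcal P$. Taking $C$ large enough in terms of $x$ completes the proof. ∎

### A.4 Proof of Theorem 2

After rounding $\widehat P_n$ and doubling $\delta_n$, we may assume that $\widehat P_n$ takes countably many values. Condition on its value $\widehat P$, and define
$$\mathcal Q=\{P\in\mathcal P:\|p-\widehat p\|_2\le\delta_n\},\qquad \mathcal Q^+=\{Q\in\mathcal P^+:\|q-\widehat p\|_2\le C_B\delta_n\}.$$
This pair satisfies C1 when $C_B$ is large enough. Under (a), $C_B=3$ suffices. Under (b), we have $\|p_1p_2/p_3-p_1\|_2\le2B^2\delta_n$, and the normalizing constant is at least $B^{-2}$ and within $2B^2\delta_n$ of one.

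On $\mathcal Q^+$, define $\mathcal R(Q)=\nu(\widehat P)-\nu(Q)+\dot\nu_{\widehat P}(q/\widehat p-1)$. Then
$$\langle\mathcal R(Q),h\rangle=\langle\nu(\widehat P)-\nu(Q),h\rangle+Q\dot\nu_{\widehat P}^*(h).$$
Estimating the last term by a sample mean shows that $\mathcal R$ satisfies C3 with $\rho(m)+C'm^{-1/2}$. The constant $C'$ does not depend on $\widehat P$.

Integrating along the segment $Q_t$ from $Q_0$ to $Q_1$ gives
$$\langle\mathcal R(Q_1)-\mathcal R(Q_0),h\rangle=\int_0^1\!\!\int\{\dot\nu_{\widehat P}^*(h)-\dot\nu_{Q_t}^*(h)\}(q_1-q_0)\,d\lambda\,dt .$$
So $\mathcal R$ satisfies C2 with constant $\kappa(C_B\delta_n)$.

Apply Theorem 1(i) with $K=b_n^2$. For each fixed $\alpha$, it gives an estimator $\widehat{\mathcal R}_n$ of $\Gamma_{\beta_n}\mathcal R(P_0)$. If $P_0\in\mathcal Q$, then with probability at least $1-\alpha$ its error is at most a constant multiple of
$$\kappa(C_B\delta_n)\frac{b_n}{n^{1/2}}+\rho\Big(\frac n{Cb_n}\Big)+\Big(\frac{b_n}n\Big)^{1/2}=o(b_n/n^{1/2}).$$
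Letting $\alpha$ decrease slowly enough with $n$ makes this error $o_p(b_n/n^{1/2})$.

Finally, $\check\nu_n-\nu(P_0)$ equals the two leading terms in the theorem plus
$$\{\Gamma_{\beta_n}\mathcal R(P_0)-\widehat{\mathcal R}_n\}+(P_n-P_0)\big(\phi_{\widehat P}^{\beta_n}-\phi_{P_0}^{\beta_n}\big).$$
When $P_0\in\mathcal Q$, the last term has conditional second moment at most $B\kappa(\delta_n)^2b_n^2/n$. The event $P_0\in\mathcal Q$ has probability tending to one uniformly, which gives the result. ∎

## B Proofs for Section 5

**Proof of Theorem 3(i).** Write $\nu_h=\langle\nu,h\rangle$ for unit $h$, and let $\mathcal E(n)$ denote the quantity to be bounded.

For any $P$ and $Q$, we have $P\le2\bar P$, where $\bar P=(P+Q)/2$. Applying C3 with $m=1$ at $P$ and $\bar P$ gives $|\nu_h(P)-\nu_h(\bar P)|\le(1+\sqrt2)M$. The same holds for $Q$, so $\mathcal E(n)\le5M$.

We bound the bias by comparing sampling with and without replacement, as in Diaconis and Freedman (1980). Let $m=\lfloor\sqrt n\rfloor$. Apply the estimator $T$ from C3 to $m$ observations drawn with replacement from the sample. Given the sample, its mean squared error for $\nu_h(P_n)$ is at most $\rho(m)^2$.

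The event that the drawn indices are distinct is independent of the sample and has probability at least $1/2$. Conditionally on this event, $T$ has mean squared error at most $2\rho(m)^2$ for $\nu_h(P_n)$. Its input is then iid from $P$, so it also has mean squared error at most $\rho(m)^2$ for $\nu_h(P)$. Therefore
$$E|\nu_h(P_n)-\nu_h(P)|\le(1+\sqrt2)\rho(m)\le4Mn^{-r/2}=:\eta_n .$$
Let $F_n(P)=E_P\nu(P_n)$. Taking the supremum over $h$ shows that $\|F_n(P)-\nu(P)\|\le\eta_n$ for every $P$.

For the variance, let $n\ge16$ and $k=\lfloor n/16\rfloor$. We have $\|\nu(P_n)-F_k(P_n)\|\le\eta_k$. Let $\mathbf i$ be uniform on $\{1,\dots,n\}^k$, and put
$$U_{\mathbf i}=\nu\Big(\frac1k\sum_j\delta_{Z_{i_j}}\Big)-\nu(P).$$
Then $F_k(P_n)-\nu(P)=E_{\mathbf i}U_{\mathbf i}$.

Write the orthogonal Hoeffding decomposition as $U_{\mathbf i}=\sum_SU_{\mathbf i,S}$, over subsets $S$ of $\{1,\dots,n\}$. The term $U_{\mathbf i,S}$ vanishes unless every element of $S$ appears in $\mathbf i$. For nonempty $S$, this has probability at most $k/n$. Applying Cauchy–Schwarz to each $S$ and summing gives
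$$E\|F_k(P_n)-EF_k(P_n)\|^2\le\frac knE\|U_{\mathbf i}\|^2\le\frac1{16}\{\mathcal E(k)+\mathcal E(n)\}^2 .$$

Consequently, $\mathcal E(n)\le\eta_n+\eta_k+\{\mathcal E(k)+\mathcal E(n)\}/4$, and so
$$\mathcal E(n)\le\tfrac83\eta_k+\tfrac13\mathcal E(k).$$
Since $k\ge n/32$ and $r\le1/2$, we have $k^{-r/2}\le2.4\,n^{-r/2}$. The claim follows by induction, because $2.4(32+128)/3=128$. The bound $5M$ covers $n<16$. ∎

**Proof of Theorem 3(ii).** Take the sample space $\{1,\dots,k\}$ with $k=2n$, and let $p\in\mathbb R^k$ denote the mass function. Define
$$S=k|p|^2,\qquad \psi(t)=\min\{1,(3-t)_+\},\qquad \nu(P)=k^{-r/2}\,\psi(S)\sqrt k\,p .$$
Then $\|\nu\|\le\sqrt3k^{-r/2}$. So the zero estimator verifies C3 when $m\le2\sqrt k$.

Otherwise, put $\gamma=\sqrt k/m<1/2$. For unit $h$, the quantity $\ell=\sqrt k\langle h,p\rangle$ satisfies $|\ell|\le\sqrt S$. Its empirical version $\widehat\ell$ has variance at most $k\max_ip_i/m\le\gamma\sqrt S$. The U-statistic $\widehat S$ with kernel $k1\{z=z'\}$ is unbiased for $S$, and has variance at most
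$$Ck^2\Big(\frac1m\sum_ip_i^3+\frac1{m^2}\sum_ip_i^2\Big)\le2C\gamma S^{3/2}.$$

Estimate $\psi(S)\ell$ by $\psi(\widehat S)$ times the truncation of $\widehat\ell$ to $[-2,2]$. If $S\le4$, the error is at most $2|\widehat S-S|+|\widehat\ell-\ell|$. If $S>4$, the target is zero and $\Pr(\widehat S<3)=O(\gamma)$ by Chebyshev's inequality. In both cases, the mean squared error is $O(\gamma)$. Since $k^{-r/2}\gamma^{1/2}\le k^{-r/2}\gamma^r=m^{-r}$, C3 holds with a universal $M$.

For the lower bound, let $p_{2i-1}=(1+\xi_i/2)/k$ and $p_{2i}=(1-\xi_i/2)/k$, with independent uniform signs $\xi_i$. Then $S=5/4$. Each pair of points is unobserved with probability $(1-1/n)^n\ge1/4$, in which case its sign is uniform under the posterior. The Bayes mean squared error is therefore at least $k^{-r}/16$. ∎

## C Derivations for the examples

### C.1 Estimating the projections

The following lemma adapts the multiresolution estimators of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008) to a weight that is only square integrable.

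**Lemma S4.** *Let $0<s<D/4$ and $r=4s/(4s+D)$. For $i=1,\dots,J$, suppose we have mutually independent iid samples of size $N$ of pairs $(W_i,U_i)\in[0,1]^D\times\mathbb R$. Suppose that, for all $v\in L^2$,*
$$E[U_iv(W_i)]=\int g_iv,\qquad E[U_i^2v(W_i)^2]\le M\|v\|_2^2,\qquad \|g_i\|_{C^s}\le M .$$
*For known $w\in L^2$, the integral $\int w\prod_ig_i$ can be estimated with root mean squared error at most $C\|w\|_2N^{-r}$, where $C$ depends only on $(s,D,J,M)$.*

*Proof.* Assume $\|w\|_2=1$. Let $k_0$ be the largest power of $2^D$ not exceeding $N$. Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on $k_02^{Dl}$ dyadic cubes. Put $\Pi_{-1}=0$ and $\Lambda_l=\Pi_l-\Pi_{l-1}$. Then $\|\Pi_0g_i\|_\infty\le C$ and, for $l\ge0$,
$$\|g_i-\Pi_lg_i\|_\infty\le C(N2^{Dl})^{-s/D}.$$

Expand each $g_i$ as $\sum_l\Lambda_lg_i$. Group the terms of the product by the first index $i$ having the largest level, and by the other levels $\mathbf l=(l_j)_{j\ne i}$. The integral becomes the sum of
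$$t_{i,\mathbf l}=\int w\,(\Lambda g_i)\prod_{j\ne i}\Lambda_{l_j}g_j .$$
Here $\Lambda=\mathrm{Id}-\Pi_{l^*-1}$, where $l^*\ge0$ is the smallest level with $l^*>l_j$ for $j<i$ and $l^*\ge l_j$ for $j>i$.

Write $\varkappa=2^{D\sum_{j\ne i}l_j}$. If exactly one $l_j$ is nonzero, then $|t_{i,\mathbf l}|\le C(N\varkappa)^{-2s/D}$. If at least two are, then $|t_{i,\mathbf l}|\le C(N^3\varkappa)^{-s/D}$.

Let $\widehat g_j(x)$ be the sample mean of $U_j\Lambda_{l_j}(x,W_j)$, where $\Lambda_l(\cdot,\cdot)$ is the kernel of $\Lambda_l$. It is unbiased for $\Lambda_{l_j}g_j(x)$, and $E\widehat g_j(x)^2\le C2^{Dl_j}$. Estimate $t_{i,\mathbf l}$ without bias by the sample mean of
$$U_i\,\Lambda\Big(w\prod_{j\ne i}\widehat g_j\Big)(W_i).$$
Given the samples other than the $i$th, its variance has expectation at most
$$\frac MNE\Big\|w\prod_{j\ne i}\widehat g_j\Big\|_2^2\le\frac{C\varkappa}N .$$
Its conditional mean is $\int w(\Lambda g_i)\prod_{j\ne i}\widehat g_j$. Apply the Efron–Stein inequality across the remaining samples, bounding each conditional variance in the same way. This shows that the conditional mean also has variance at most $C\varkappa/N$.

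Among terms with at most one nonzero $l_j$, estimate those with $\varkappa\le N^{1-2r}$ and omit the rest. The standard deviations and the omitted terms form geometric series. Both sums are $O(N^{-r})$, because $(2-2r)\cdot2s/D=r$.

Among the other terms, estimate those with $\varkappa\le N^{1-3r}$. Up to powers of $\log N$, their standard deviations sum to $O(N^{-3r/2})$. Up to the same factors, the omitted terms sum to $O(N^{-(4-3r)s/D})=O(N^{-r-rs/D})$. Both contributions are $O(N^{-r})$. ∎

**Proof of Lemma 1.** The model $\mathcal M(s,B)$ is convex, and it is closed by the Arzelà–Ascoli theorem. Hölder norms remain bounded under products, and under reciprocals of functions bounded below. This gives C1(b) for a large enough $B'$.

Each of $f$, $g$, $\mu$ and $p(y\mid a,x)$ is a bounded ratio of partial integrals of $p$ or $yp$, with denominator bounded below. This gives C2.

For C3, each projection is an integral $\int wg_1g_2/g_3$, or a difference of two such integrals, with the $g_i$ as in Lemma S4:

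- In Example 1, take $w=1$ and $(U_1,U_2,U_3)=(Ah(Y),1,A)$.
- In Example 2, take $w=h(a)$ and $(U_1,U_2,U_3)=(Y,1,1)$. In $W_2$, replace $A$ by an independent uniform variable.
- In Example 3, take $w=h$, $U_1=Y1\{A=a\}$ and $U_3=1\{A=a\}$, and omit $g_2$.

The constants are uniform over unit $h$, and $g_3$ is bounded away from zero.

Use a fixed fraction of the $m$ observations to form a histogram estimate $\widetilde g$ of $g_3$ with about $m^{1/2}$ cells, truncated to the known range of $g_3$. Rosenthal's inequality gives $\sup_xE|\widetilde g(x)-g_3(x)|^{2k}\le C/m$ for a large enough fixed $k$. Now write
$$\frac1{g_3}=\frac1{\widetilde g}\sum_{j<k}\Big(1-\frac{g_3}{\widetilde g}\Big)^j+\frac1{g_3}\Big(1-\frac{g_3}{\widetilde g}\Big)^k .$$
The last term contributes $O(m^{-1/2})$ in root mean square. The sum is a polynomial in $g_3$ with known, bounded coefficients. Split the remaining data into $k+1$ parts and apply Lemma S4 to each monomial. This gives C3.

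For C4, the tangent space of $\mathcal M(s,B')$ at $P$ contains $v/p$ for every smooth $v$ with $\int v\,d\lambda=0$. It therefore contains all mean-zero functions in $L^2(P)$. Luedtke and Chung (2024, Section 3 and Appendix A) prove pathwise differentiability under positivity and boundedness conditions that hold here. With $\mu_h(x)=E_P[h(Y)\mid A=1,X=x]$, the three efficient influence operators are
$$\frac{a\{h(y)-\mu_h(x)\}}{g(1\mid x)}+\mu_h(x)-\langle\nu(P),h\rangle,$$
$$\frac{y-\mu(a,x)}{g(a\mid x)}h(a)+\langle\mu(\cdot,x)-\nu(P),h\rangle,$$
$$\frac{(2a-1)\{y-\mu(a,x)\}}{f(x)g(a\mid x)}h(x).$$
The functions $f$, $g$, $\mu$ and $\mu_h$ are $L^2$-Lipschitz in $p$ and lie in a fixed Hölder ball, uniformly over unit $h$. On such a ball, closeness in $L^2$ implies uniform closeness. This gives C4. ∎

### C.2 Proof of Theorem 4

We combine a packing of targets with mixtures over the nuisance functions, in the manner of Birgé and Massart (1995) and Robins et al. (2009).

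Disjoint bumps and the Varshamov–Gilbert bound (Tsybakov, 2009, Section 2.6) give, for each small $\epsilon$, mean-zero functions $v_1,\dots,v_J$ with
$$\theta_0+v_j\in\Theta,\qquad\|v_j\|_\infty\le\epsilon,\qquad\|v_i-v_j\|_2\ge c\epsilon\ \ (i\ne j),\qquad\log J\ge c\epsilon^{-1/u}.$$
Let $\bar P$ have density $\theta_0(y)$. By Fano's inequality, it suffices to find, for each $j$, a mixture $M_j$ of laws $P^n$ such that
$$P\in\mathcal M(s,B),\qquad \nu(P)=\theta_0+v_j,\qquad \mathrm{KL}(M_j\|\bar P^n)\le\tfrac14\log J .$$

For the first term of (1), use the density $\theta_0(y)+v_j(y)$. The relative entropy is at most $2n\epsilon^2$. So we may take $\epsilon$ to be a small multiple of $n^{-u/(2u+1)}$.

For the second term, fix a nonzero smooth function $b$ supported in $(0,1)^d$, with $|b|\le1$, that is odd under $x_1\mapsto1-x_1$. Divide $[0,1]^d$ into $k$ equal cubes, and let $b_l$ be the copy of $b$ on the $l$th cube. For $\xi\in\{\pm1\}^k$, set
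$$b_\xi=\delta\sum_l\xi_lb_l,\qquad \delta=c_1k^{-s/d},$$
where $c_1$ is small enough that $\|b_\xi\|_{C^s}\le1/6$. By oddness,
$$\epsilon:=-\int\frac{b_\xi}{1+b_\xi}=\int\frac{\delta^2b^2}{1-\delta^2b^2}\asymp\delta^2,$$
and this does not depend on $\xi$. Use the packing at this $\epsilon$, and define
$$p_{j,\xi}(x,a,y)=\theta_0(y)\{1+b_\xi(x)\psi_j(a,y)\},\qquad \psi_j(0,y)=-1,\qquad\psi_j(1,y)=1-\frac{v_j(y)}{\epsilon\,\theta_0(y)} .$$

Since $|\psi_j|\le3$, this density belongs to $\mathcal M(s,4)$. Under it, $X$ is uniform and
$$p(y\mid1,x)=\theta_0(y)-\frac{b_\xi(x)}{1+b_\xi(x)}\frac{v_j(y)}\epsilon .$$
Hence $\nu(P_{j,\xi})=\theta_0+v_j$.

Let $M_j$ be the average of $P_{j,\xi}^n$ over $\xi$, and put $c_j=\|b\|_2^2\,\bar P\psi_j^2\le9$. For independent uniform $\xi$ and $\xi'$,
$$\mathrm{KL}(M_j\|\bar P^n)\le\log\int\Big(\frac{dM_j}{d\bar P^n}\Big)^2d\bar P^n=\log E\Big(1+\frac{c_j\delta^2}k\sum_l\xi_l\xi_l'\Big)^n\le\frac{81n^2\delta^4}{2k}.$$
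Since $k\asymp\epsilon^{-d/(2s)}$ and $2+d/(2s)=2/r$, the right-hand side is $O(n^2\epsilon^{2/r})$. It is at most $(\log J)/4$ when $k$ is chosen so that $\epsilon$ is a small multiple of $n^{-2ur/(2u+r)}$. ∎
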